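# Sharp Limits for Generalized Mundlak Estimation under Approximate Neighborhood Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately direct and spillover effects can be learned when groups have unobserved effects and spillovers decay with network distance. There are $M$ groups of $n$ units on a known network, and $N=Mn$. Treatments are independent given a latent group probability bounded away from zero and one. The target contrasts two ordered exposures, each defined by a bounded number of own or neighboring treatments. Let $\Gamma_i(m)$ bound the joint influence on unit $i$ of the $m$ units farthest from it. On every network, the minimax risk is at least of order
$$
\frac1{\sqrt M}+\frac1n\sum_{i=1}^n\ \min_{1\le m\le n}\frac{\Gamma_i(m)}{\min\{m,\sqrt{m\log N},\sqrt n\}}.
$$
The bound is attained up to a factor $\log n$ for polynomial decay on any connected network and for exponential decay on expanders. For the fixed-effects weighted direct effect, it is attained up to a factor logarithmic in the rate for every network and every decay. On ring lattices with decay $s^{-\beta}$, $\beta>3/2$, root-$N$ estimation of the in-sample effect is possible exactly when $M=O(n^{2\beta})$. Conditioning on the Mundlak statistic already fails there when $M/n\to\infty$.

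## 1 Introduction

Observational network data usually come in groups, such as villages or industries, which differ in unrecorded ways that move both take-up and outcomes. Mundlak (1978) dealt with such differences by controlling for group averages. Arkhangelsky and Imbens (2024) showed that conditioning on a sufficient statistic of the assignment law removes them without a linear outcome model. Fu, Wang and Zhang (2026) joined this idea to the approximate neighborhood interference (*ANI*) model of Leung (2022) and the graph neural networks of Leung and Loupos (2022). They stated a root-$N$ normal approximation for the resulting *GME-GNN* estimator, with no explicit restriction on the relative growth of $M$ and $n$.

The two ingredients conflict. The group effect is learned from the treatments of other group members, and under *ANI* each of those treatments may also move the outcome. This is a version of the reflection problem of Manski (1993).

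Earlier studies treated parts of this conflict. In panels with static effects, Chernozhukov et al. (2013) obtained identified sets that shrink exponentially with panel length. Mikusheva, Sølvsten and Jing (2025) showed that fixed effects and spillovers together produce a bias like that of Nickell (1981). They removed it in linear models by using only units that satisfy an exact exclusion restriction, but *ANI* need not supply any such unit. Leung (2024) showed that correlated treatments can reverse the sign of an exposure contrast. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) developed minimax theory for network experiments, where the assignment law is known. To our knowledge, no minimax bounds are available when latent group effects and decaying spillovers occur together.

This paper provides such bounds. The lower bound uses a submodel of the identification assumptions of Fu, Wang and Zhang (2026), so it applies to every balancing statistic and every learning method. The upper bounds estimate each inverse propensity score from distant units. Under a growth condition on the decay, the two bounds agree up to a logarithm for all $M$, including the identification limit $M=\infty$.

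We evaluate the bounds on lattices, random regular graphs and small-world networks. A final example shows that polynomially many groups can leave the risk polynomially larger than the identified set. Proofs are in the Appendix.

## 2 Model Specification

### 2.1 Set up

Each group has $n$ units connected by the same known undirected network $\mathbf A$. Let $\ell(i,j)$ be path distance and $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$. A group with unobserved label $L$ has potential outcomes
$$
Y_i(w)=y_i(w,L)+\varepsilon_i,\qquad w\in\{0,1\}^n,\qquad |y_i|\le 1/2 .
$$
We observe the treatments $W$ and the outcomes $Y_i=Y_i(W)$. The group index $g$ is suppressed where possible.

**Assumption 1 (Grouped sampling and unconfoundedness).** *The $M$ groups are i.i.d. Given $L$, the variables $W_1,\dots,W_n,\varepsilon_1,\dots,\varepsilon_n$ are independent, each $\varepsilon_i$ has mean zero and variance at most one, and each $W_i$ is Bernoulli$(U)$. Here $U=u(L)\in[\eta,1-\eta]$ for a known $\eta\in(0,1/2)$.*

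The assignment law is thus an exponential family with sufficient statistic $S=\sum_jW_j=n\overline W$.

**Assumption 2 (ANI).** *There is a known nonincreasing $\gamma$, with $\gamma(0)=1$ and $\gamma(s)\to0$, such that $|y_i(w,L)-y_i(w',L)|\le\gamma(s)$ whenever $w$ and $w'$ agree on $\mathcal N(i,s)$.*

These two conditions define a special case, with constant covariates, of Assumptions 1–4 of Fu, Wang and Zhang (2026). Lower bounds proved here therefore hold under those assumptions.

**Assumption 3 (Ordered local exposures).** *The exposure $T_i$ is a known function of $(W_j)_{j\in J_i}$, where $J_i\subseteq\mathcal N(i,1)$ and $|J_i|\le k\le n/4$. It attains both $t$ and $t'$. For some integer $r_i$, the sum $\sum_{j\in J_i}W_j$ exceeds $r_i$ when $T_i=t$ and is at most $r_i$ when $T_i=t'$.*

The direct effect $T_i=W_i$ qualifies on any network, with $k=1$. When degrees are positive and bounded, so do the direct and spillover contrasts used by Fu, Wang and Zhang (2026).

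Define
$$
\tau(L)=\frac1n\sum_{i=1}^n\big\{E[Y_i\mid T_i=t,L]-E[Y_i\mid T_i=t',L]\big\}.
$$
Given $L$, the treatments outside $J_i$ have the same law under both exposures, so this is a causal contrast. We consider the population and in-sample effects
$$
\tau=E\,\tau(L),\qquad \tilde\tau=\frac1M\sum_{g=1}^M\tau(L_g).
$$
For $T_i=W_i$ we also consider $\tau_{FE}=E[U(1-U)\tau(L)]/E[U(1-U)]$. This is the limit of Mundlak's regression when there is no interference.

Let $R_M=\inf_{\hat\tau}\sup E|\hat\tau-\tau|$, where the supremum is over all models satisfying Assumptions 1 and 2. Define $\tilde R_M$ in the same way for $\tilde\tau$. Let $R_\infty$ be half the supremum of the gap in $\tau$ between two models with the same law of $(W,Y)$.

Positive constants $c,C$ depend only on $\eta$ and $k$, and on $B$ where Assumption 4 below is used.

### 2.2 Identification

For each $i$, list the units by decreasing distance from $i$, breaking ties so that $J_i\cup\{i\}$ comes last. Let $F_i(m)$ be the first $m$ units, and let $d_i(m)$ be the distance of the $m$-th. With $\gamma(-1)=1$ and $\gamma(\infty)=0$, put
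$$
\Gamma_i(m)=\gamma(d_i(m)-1).
$$
The complement of each ball around $i$ is empty or equal to some $F_i(m)$. Assumption 2 is therefore equivalent to the following statement for all $i$ and $m$:
$$
\text{changing treatments in }F_i(m)\text{ changes }y_i\text{ by at most }\Gamma_i(m).\tag{1}
$$
Note that $F_i(m)$ is disjoint from $J_i$ when $m\le n/2$. Define
$$
\lambda_M(m)=\min\{m,\sqrt{m\log N},\sqrt n\},\qquad
\omega_{i,M}=\min_{1\le m\le n}\frac{\Gamma_i(m)}{\lambda_M(m)},\qquad
\omega_M=\frac1n\sum_i\omega_{i,M},
$$
where $\log N=\infty$ if $M=\infty$. Since $\sqrt m\le\lambda_M(m)\le\sqrt n$ and $\Gamma_i(n)=1$,
$$
\Gamma_i(1)/\sqrt n\le\omega_{i,M}\le1/\sqrt n.\tag{2}
$$

**Theorem 1.** *Under Assumption 3, for every network and every $\gamma$, there are three models satisfying Assumptions 1 and 2 that have the same law of $(W,Y)$ and the following properties.*

*(a) In the first, every outcome is nondecreasing in every treatment, and $\tau\ge c\,\omega_\infty$.*

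*(b) In the second, every outcome is nonincreasing in every treatment, and $\tau\le-c\,\omega_\infty$.*

*(c) In the third, no treatment affects any outcome.*

On a connected network with $\gamma>0$, the effect is thus not point identified, however fast spillovers decay.

The construction lets outcomes depend on the rank of $U$ in its posterior distribution given $S$. This rank responds to every treatment, yet it is independent of the whole treatment vector. The device is the conditional probability transform of Rosenblatt (1952). D'Amour (2019) used related freedom in the dependence between outcome and confounder to give counterexamples with multiple causes.

### 2.3 Estimation

Let $p_{it}(u)=P(T_i=t\mid U=u)$. This is a polynomial of degree at most $k$, and it is at least $\eta^k$ on $[\eta,1-\eta]$. Our estimators have the form
$$
\hat\tau=\frac1N\sum_{g=1}^M\sum_{i=1}^nY_{gi}\Big(\mathbf 1\{T_{gi}=t\}h_{it}(W_g)-\mathbf 1\{T_{gi}=t'\}h_{it'}(W_g)\Big).\tag{3}
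$$
Fix $i$ and $t$, and write $\psi=1/p_{it}$ and $h=h_{it}$. Exposure $t'$ is handled identically. Define
$$
\operatorname{bias}(h)=\sup\big|E[Y_i\mathbf 1\{T_i=t\}(h-\psi(U))\mid L]\big|,
$$
where the supremum is over models and labels.

The first weight is a nonlinear counterpart of the leave-out idea of Mikusheva, Sølvsten and Jing (2025). It uses the series $1/p=\sum_{j\ge0}(1-p)^j$. Cut the start of unit $i$'s list into $Q=\lfloor n/(2k)\rfloor$ consecutive blocks of size $k$. Apply the exposure function of $i$ to the first $|J_i|$ treatments of block $l$, and let $\xi_l$ indicate that the result is not $t$.

For $m\le n/2$, the *series weight* is
$$
h=1+\sum_{j=1}^QZ_j,\qquad
Z_j=\frac1{\nu_j}\sum_{a=0}^{\nu_j-1}\prod_{l=1}^j\xi_{aj+l},\qquad
\nu_j=\max\{1,\lfloor m/(jk)\rfloor\}.
$$
The following condition controls the late terms of the series.

**Assumption 4 (Tempered decay).** *For some $B\ge1$, $\Gamma_i(m)\le Bm^B\,\Gamma_i(1)$ for all $i$ and $m$.*

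This holds for $\gamma(s)=(1+s)^{-\beta}$ on every connected network, because $d_i(1)\le d_i(m)+m-1$.

It also holds for $\gamma(s)=\rho^s$ on expanders, meaning that each set of at most $n/2$ units has at least $\zeta$ times as many outside neighbors, for a fixed $\zeta>0$. In that case the sets $\{j:\ell(i,j)\ge s\}$ grow geometrically as $s$ decreases, until they exceed $n/2$. The diameter is $O(\log n)$, so $d_i(1)-d_i(m)=O(\log 2m)$ for all $m$.

**Lemma 1.** *Under Assumptions 1–3, the series weight satisfies*
$$
E[(h-\psi(U))^2\mid L]\le C/m,\qquad \operatorname{bias}(h)\le C\{\Gamma_i(m)/\sqrt m+e^{-cm}\}.
$$
*Under Assumption 4, the term $e^{-cm}$ can be dropped.*

### 2.4 Construction of Tilted Weights

It may seem that $m$ distant units cannot do better than $\Gamma_i(m)/\sqrt m$. However, bias is governed by the mean absolute error of a weight. That error can be made much smaller than $m^{-1/2}$ by loading on rare configurations of the distant units, with the nearer units serving as a pilot. As in Lepski, Nemirovski and Spokoiny (1999), polynomial approximation is used to trade variance for bias.

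V. Markov's coefficient inequality implies that a polynomial $P$ of degree at most $K$ satisfies $|P^{(r)}(0)|\le K^r\max_{[-1,1]}|P|$ (see Rivlin, 1990). By the Hahn–Banach and Riesz theorems, there are signed measures $\sigma_1,\dots,\sigma_K$ on $[-1,1]$ such that, for all these $P$,
$$
\int P\,d\sigma_r=P^{(r)}(0),\qquad\|\sigma_r\|\le K^r,\tag{4}
$$
where $\|\cdot\|$ is total variation.

For given $k$ there are finitely many possible $p_{it}$, and none vanishes on $[\eta,1-\eta]$. Cauchy's estimates give $D=D(\eta,k)\ge1$ with $|\psi^{(r)}|/r!\le D^{r+1}$ on that interval for all $r\ge0$.

Fix $m\le n/2$. Let $\hat u$ be the treated share outside $F_i(m)$, projected onto $[\eta,1-\eta]$. Writing $(m)_r=m(m-1)\cdots(m-r+1)$, define
$$
G(z)=\prod_{j\in F_i(m)}\Big(1+\frac{\lambda z}m(W_j-\hat u)\Big),\qquad
\sigma=\sum_{r=1}^K\frac{\psi^{(r)}(\hat u)}{r!\,(m)_r(\lambda/m)^r}\,\sigma_r .
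$$
The *tilted weight* is $h=\psi(\hat u)+\int G\,d\sigma$.

**Lemma 2.** *Under Assumptions 1–3, if $K\ge1$ and $4DK\le\lambda\le\min\{m,\sqrt n\}$, the tilted weight satisfies*
$$
\operatorname{bias}(h)\le C\{K\,\Gamma_i(m)/\lambda+2^{-K}\},\qquad Eh^2\le Ce^{\lambda^2/m}.
$$

This explains the three terms of $\lambda_M(m)$. Nonnegativity of $G$ limits $\lambda$ to $m$, the variance limits it to about $\sqrt{m\log N}$, and the accuracy of the pilot limits it to $\sqrt n$.

## 3 Asymptotic Theory

The bounds in this section hold in finite samples, so they apply to any joint growth of $M$ and $n$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $1\le M\le\infty$.*

*(a) For every network and every $\gamma$,*
$$R_M\ge c\,(M^{-1/2}+\omega_M).$$

*(b) Under Assumption 4,*
$$R_M\le C\{M^{-1/2}+\omega_M\log(1/\omega_M)\}.$$

*(c) For the target $\tau_{FE}$, both bounds hold without Assumption 4, with $0\log(1/0)=0$.*

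Under Assumption 4, (2) gives $\omega_M\ge n^{-B-1/2}/B$. The gap between (a) and (b) is then at most a factor $C\log n$.

We turn to the root-$N$ rate. For a connected network, define
$$
b_s=\max_j|\mathcal N(j,s)|,\qquad
\Xi=\sum_{s=1}^{\operatorname{diam}\mathbf A}\gamma(s-1)\sqrt{b_s},\qquad
\overline\Gamma=\frac1n\sum_i\Gamma_i(\lfloor n/2\rfloor).
$$
The quantity $\Xi$ measures network dependence, and $\overline\Gamma$ is the influence remaining at the median distance.

**Theorem 3.** *Let Assumptions 1–3 hold on a connected network. For $M<\infty$,*
$$
c\,(N^{-1/2}+\omega_M)\le\tilde R_M\le C\big(\Xi N^{-1/2}+\overline\Gamma/\sqrt n+e^{-cn}\big).
$$
*For $M\le\infty$, $R_M\le C(M^{-1/2}+\overline\Gamma/\sqrt n+e^{-cn})$. The upper bounds are achieved by series weights with $m=\lfloor n/2\rfloor$, which do not use $\gamma$.*

**Corollary 1.** *Suppose instead that units have known types, and that each type has its own unknown treatment probability in $[\eta,1-\eta]$, depending on $L$. Suppose that, for every $i$, each type occurring in $J_i$ has at least $\alpha n\ge k$ members in $F_i(\lfloor n/2\rfloor)$. Then the bounds of Theorem 3 hold, with constants that also depend on $\alpha$.*

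*Proof.* The lower bound holds because the model is larger. For the upper bounds, choose $Q=\lfloor\alpha n/k\rfloor$ disjoint blocks in $F_i(\lfloor n/2\rfloor)$, each matching $J_i$ type by type, and take $m=Qk$. Every $Z_j$ then depends only on $F_i(\lfloor n/2\rfloor)$. Appendices A.3 and A.6 apply, since they need only conditional independence and blocks distributed as $W_{J_i}$. ∎

Taking types to be covariate cells and degrees covers logit assignment with a group-specific intercept and degree coefficient. Its sufficient statistic is the pair $(\overline W,\overline{AW})$ used by Fu, Wang and Zhang (2026).

Finally, return to Assumption 1 and consider conditioning on $S$. On a regular network without covariates, this is equivalent to conditioning on their four-component statistic. With overlap event $\mathbb B=\{\eta/2\le\overline W\le1-\eta/2\}$, the generalized Mundlak contrast is $\tau^S=E[\chi(S)\mid\mathbb B]$, where
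$$
\chi(S)=\frac1n\sum_i\big\{E[Y_i\mid T_i=t,S]-E[Y_i\mid T_i=t',S]\big\}.
$$

**Proposition 1.** *Let Assumptions 1–3 hold on a connected network with $n\ge C$. Then*
$$
\max\{\gamma(1)/n,\ c\,\omega_\infty\}\le\sup|\tau^S-\tau|\le C\,\Xi/n .
$$
*Moreover, there is a model with $\tau(L)=0$ and $\chi(S)\le-\gamma(1)/n$ throughout $\mathbb B$.*

This does not contradict a normal approximation centered at an average of the $\chi(S_g)$. It shows that, for fixed $\gamma(1)>0$ and $M/n\to\infty$, such a center can miss the causal effect by much more than $N^{-1/2}$. Exact knowledge of both nuisance functions would not help.

## 4 Examples

Assumptions 1–3 are maintained, and constants may now depend on the parameters of each example. We call dependence weak when $\Xi=O(1)$.

### 4.1 Examples Under Weak Network Dependence

Consider a ring lattice of fixed degree, that is, a Watts–Strogatz network without rewiring. Let $\gamma(s)=(1+s)^{-\beta}$ with $\beta>3/2$. Then $\Xi=O(1)$ and $\Gamma_i(1)\asymp\overline\Gamma\asymp n^{-\beta}$. By (2), Theorem 3 and Proposition 1,
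$$
\tilde R_M\asymp N^{-1/2}+n^{-1/2-\beta},\qquad\sup|\tau^S-\tau|\asymp n^{-1}.
$$
Root-$N$ estimation is possible exactly when $M=O(n^{2\beta})$.

Next consider a $d$-regular network, $d\ge3$, of diameter $(1+o(1))\log_{d-1}n$. A random $d$-regular graph has this diameter with probability tending to one (Bollobás and Fernandez de la Vega, 1982). Let $\gamma(s)=(d-1)^{-\kappa s}$ with $\kappa>0$. Since $b_s\le3(d-1)^s$, we have $\overline\Gamma\le Cn^{-\kappa}$. The diameter gives $\Gamma_i(1)\ge n^{-\kappa-o(1)}$. Hence
$$
R_\infty=n^{-1/2-\kappa+o(1)}.
$$
If $\kappa>1/2$, then $\Xi=O(1)$. Root-$N$ estimation of $\tilde\tau$ is possible for $M\le n^{2\kappa}$, and impossible for $M\ge n^{2\kappa+\epsilon}$ with any fixed $\epsilon>0$. The worst-case Mundlak bias again has order $1/n$.

### 4.2 Examples Under Strong Network Dependence

If $\kappa\le1/2$ in the last example, then $\Xi\le n^{1/2-\kappa+o(1)}$ and the worst-case Mundlak bias is $n^{-1/2-\kappa+o(1)}$. On these networks, conditioning on $S$ therefore has the optimal bias exponent exactly when $\kappa\le1/2$.

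On a small-world network with bounded degrees and diameter $O(\log n)$, the decay $\gamma(s)=(1+s)^{-\beta}$ gives $\Gamma_i(1)\asymp\overline\Gamma\asymp(\log n)^{-\beta}$. Thus
$$
R_M\asymp M^{-1/2}+n^{-1/2}(\log n)^{-\beta}.
$$
Root-$N$ estimation of $\tilde\tau$ is impossible once $M/(\log n)^{2\beta}\to\infty$.

Now attach a path of $\lceil\sqrt n\rceil$ units to such a core, and take $\beta=1$. Every unit has $\Gamma_i(m)\asymp n^{-1/2}$ for $m\le\sqrt n/4$. Core units have $\Gamma_i(m)\ge c/\log n$ for $m>\lceil\sqrt n\rceil$. It follows that
$$
\omega_M\asymp\max\{n^{-3/4}(\log N)^{-1/2},\ n^{-1}\}.
$$
By Theorem 2, $R_\infty=n^{-1+o(1)}$, yet $R_M\ge n^{-3/4-o(1)}$ whenever $M$ is polynomial in $n$. The risk reaches $n^{-1+o(1)}$ exactly when $\log M\ge n^{1/2-o(1)}$.

## 5 Conclusion

Under *ANI*, a group effect can be separated from spillovers only as far as the network supplies distant units. The quantity $\omega_M$ measures the remaining error, up to a logarithm under tempered decay. In the weakly dependent examples, weights built from distant units improve on generalized Mundlak conditioning by a power of $n$, and no method can improve that power.

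The lower bounds extend to any larger model. The upper bounds require conditionally independent treatments and exposures of bounded size. We do not know whether the logarithm in Theorem 2 is necessary.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $v=\eta(1-\eta)$, $\theta_0=\log\{(1-\eta)/\eta\}$ and $\Lambda(x)=e^x/(1+e^x)$. Take $L=\Theta$ uniform on $[-\theta_0,\theta_0]$, $U=\Lambda(\Theta)$, and standard normal errors. For real $s$, let $q_s$ be the density on this interval proportional to $\exp\{sx-n\log(1+e^x)\}$. Put
$$
V(s,\theta)=\frac12-\int_{-\theta_0}^\theta q_s(x)\,dx .
$$
The posterior density of $\Theta$ given $W$ is $q_S$. Hence $V(S,\Theta)$ is uniform on $[-1/2,1/2]$ and independent of $W$.

*Step 1: the slope of $V$.* For $X\sim q_s$, differentiation gives
$$
\partial_sV=-\operatorname{Cov}(\mathbf 1\{X\le\theta\},X)=\iint_{x\le\theta<x'}(x'-x)\,q_s(x)q_s(x')\,dx\,dx'.\tag{5}
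$$
Let $x_0$ be the mode of $q_s$ and let $f=-\log q_s$. We have $f''\ge nv$ and $(x-x_0)f'(x_0)\ge0$ on the interval, so $(x-x_0)f'(x)\ge nv(x-x_0)^2$. Integration by parts gives $E[(X-x_0)f'(X)]\le1$, because the boundary term is nonpositive. Thus $\operatorname{Var}X\le1/(nv)$, and
$$
0\le\partial_sV\le1/(2\sqrt{nv}).\tag{6}
$$

Suppose now that $|\theta|\le\theta_0/2$ and $|s-n\Lambda(\theta)|\le(k+1)\sqrt n$. By Taylor's theorem, whenever $|\theta+x|\le\theta_0$,
$$
-(k+1)\sqrt n|x|-\frac{nx^2}8\le\log\frac{q_s(\theta+x)}{q_s(\theta)}\le(k+1)\sqrt n|x|-\frac{nvx^2}2 .
$$
Since $q_s$ integrates to one, the upper bound gives $q_s(\theta)\ge c\sqrt n$. The lower bound then gives $q_s\ge c\sqrt n$ within distance $\theta_0/(2\sqrt n)$ of $\theta$. By (5), $\partial_sV(s,\theta)\ge c/\sqrt n$.

*Step 2: the exposure contrast.* Define
$$
\phi_i(\theta)=E[V(S,\theta)\mid T_i=t,\Theta=\theta]-E[V(S,\theta)\mid T_i=t',\Theta=\theta].
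$$
The sum $S'=\sum_{j\notin J_i}W_j$ is independent of $W_{J_i}$ given $\Theta$. Assumption 3 and (6) imply
$$
0\le E[V(S'+r_i+1,\theta)-V(S'+r_i,\theta)\mid\Theta=\theta]\le\phi_i(\theta)\le k/(2\sqrt{nv}).
$$
By Chebyshev's inequality, $S'$ lies within $\sqrt n$ of its conditional mean with probability at least $3/4$. On that event, if $|\theta|\le\theta_0/2$, the lower bound of Step 1 applies to every $s\in[S'+r_i,S'+r_i+1]$. So there are constants $0<c_1\le C_1$ with
$$
0\le\phi_i(\theta)\le C_1/\sqrt n,\qquad E\phi_i(\Theta)\ge c_1/\sqrt n.\tag{7}
$$

*Step 3: the models.* Let $a_i=\sqrt{nv}\,\omega_{i,\infty}\le1/2$ and $y_i(w,\theta)=\pm a_iV(\sum_jw_j,\theta)$. By (6), changing $m$ treatments changes $y_i$ by at most
$$
a_i\min\{1,m/(2\sqrt{nv})\}\le\omega_{i,\infty}\lambda_\infty(m)\le\Gamma_i(m).
$$
Thus (1) holds, and (6) and (7) give parts (a) and (b).

For (c), add to the label an independent variable $V_0$, uniform on $[-1/2,1/2]$, and set $y_i=a_iV_0$. In all three models $Y=(a_iV^*+\varepsilon_i)_{i\le n}$, where $V^*$ is uniform on $[-1/2,1/2]$ and $V^*,W,\varepsilon$ are independent. The observed laws therefore coincide. ∎

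### A.2 Lower bounds in Theorems 2 and 3

For $M=\infty$, use Theorem 1. Let $M<\infty$, and keep $\Theta$, $U$ and the errors of A.1.

*Step 1: a clipped statistic.* Fix a constant $H\ge2$. For $j\ge0$, let $I_{ij}$ contain the units in positions $2^j,\dots,2^{j+1}-1$ of unit $i$'s list. Let $[x]_j$ be the projection of $x$ onto the interval with endpoints $\pm\sqrt{2^jH\log N}$. Define
$$
S_i(w,u)=nu+\sum_j\Big[\sum_{l\in I_{ij}}(w_l-u)\Big]_j .
$$
Changing treatments in $F_i(m)$ changes $S_i$ by at most $m$. It affects only blocks with $2^j\le m$, so the change is also at most $2\sum_{2^j\le m}\sqrt{2^jH\log N}\le7\sqrt{Hm\log N}$.

Define models $P_\pm$ by
$$
y_i(w,\theta)=\pm a_iV\big(S_i(w,\Lambda(\theta)),\theta\big),\qquad a_i=\frac{\sqrt{nv}\,\omega_{i,M}}{7\sqrt H}.
$$
By (6), changing treatments in $F_i(m)$ changes $y_i$ by at most $\omega_{i,M}\lambda_M(m)\le\Gamma_i(m)$. So (1) holds.

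*Step 2: clipping is rare.* Hoeffding's inequality gives $P(S_i\ne S\mid\Theta)\le2nN^{-2H}$. Put $\epsilon=2N^{2-2H}$. With probability at least $1-\epsilon$, we have $S_i=S$ for all units in all groups. The two models with $S$ in place of $S_i$ have the same observed law. Hence the laws of the sample under $P_+$ and $P_-$ are within total variation distance $2\epsilon$.

Let $\bar a=n^{-3/2}\sum_ia_i$. Each exposure has conditional probability at least $\eta^k$, so under $P_+$,
$$
\Big|\tau(\Theta)-\frac1n\sum_ia_i\phi_i(\Theta)\Big|\le2\eta^{-k}\epsilon\,\bar a .
$$
Since $N\ge4$, we can choose $H=H(\eta,k)$ so that $2\eta^{-k}\epsilon\le c_1/2$ and $\epsilon\le c_1/(16C_1)$. By (7), under $P_+$ we then have $\tau\ge c_1\bar a/2$ and $|\tau(\Theta)|\le2C_1\bar a$. Under $P_-$ the signs are reversed.

*Step 3: the risk.* Projecting an estimator onto $[-2C_1\bar a,2C_1\bar a]$ cannot increase its loss for $\tau$ or $\tilde\tau$. After projection, its means under $P_\pm$ differ by at most $8C_1\bar a\epsilon\le c_1\bar a/2$. The means of the target differ by at least $c_1\bar a$. So the two risks sum to at least $c_1\bar a/2\ge c\,\omega_M$.

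For $\tau_{FE}$, the weights $U(1-U)/E[U(1-U)]$ have mean one and are at least $4v$. This argument and that of A.1 therefore apply with $4vc_1$ in place of $c_1$.

*Step 4: the sampling terms.* Take $U=1/2$ and normal errors. For $\tau$ and $\tau_{FE}$, let $y_i=L\mathbf 1\{T_i=t\}$, where $L\in\{0,1/2\}$ and $P(L=1/2)=1/2\pm1/(8\sqrt M)$. For $\tilde\tau$, let $y_i=\pm\mathbf 1\{T_i=t\}/(2\sqrt N)$.

Both pairs satisfy Assumption 2, and within each pair the samples have Kullback–Leibler divergence at most $1/2$. The targets differ by $1/(8\sqrt M)$ and $1/\sqrt N$, respectively. Le Cam's two-point bound completes the proof. ∎

### A.3 Proof of Lemma 1

In A.3 and A.4, expectations are conditional on $L$. Let $F=F_i(m)$ with $m\le n/2$, and let $W_{-F}$ denote the treatments outside $F$. For any function $Z$ of $(W,L)$,
$$
\big|E[Y_i\mathbf 1\{T_i=t\}Z]\big|\le\Gamma_i(m)\,E|Z|+E\big|E[Z\mid W_{-F}]\big|.\tag{8}
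$$
To see this, replace $y_i$ by its value when the treatments in $F$ are set to zero. By (1), this costs at most the first term. The replacement times $\mathbf 1\{T_i=t\}$ is a function of $W_{-F}$ bounded by one, which gives the second term.

Write $p=p_{it}(U)\ge\eta^k$. The $\xi_l$ are independent Bernoulli$(1-p)$, and $\nu_j\ge m/(2jk)$. Hence
$$
EZ_j=(1-p)^j,\qquad\operatorname{sd}(Z_j)\le\sqrt{2jk/m}\,(1-\eta^k)^{j/2},\qquad|Eh-1/p|\le Ce^{-cn}.
$$
Minkowski's inequality gives the mean square bound.

The variable $Z_j$ depends only on the treatments in $F_i(\max\{m,jk\})$. Apply (8) with this set to $Z_j-EZ_j$. The second term vanishes, so
$$
\operatorname{bias}(h)\le\sum_{j=1}^Q\Gamma_i(\max\{m,jk\})\sqrt{2jk/m}\,(1-\eta^k)^{j/2}+Ce^{-cn}.
$$
Terms with $jk\le m$ sum to at most $C\Gamma_i(m)/\sqrt m$. The remaining terms sum to at most $Ce^{-cm}$.

Under Assumption 4, use instead $\Gamma_i(\max\{m,jk\})\le B(jk)^B\Gamma_i(m)$ and $1=\Gamma_i(n)\le Bn^B\Gamma_i(m)$. These bound the whole right side by $C\Gamma_i(m)/\sqrt m$. ∎

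### A.4 Proof of Lemma 2

Let $\delta=U-\hat u$. The pilot uses at least $n/2$ units, so Hoeffding's lemma gives $Ee^{a|\delta|}\le2e^{a^2/(4n)}$ for $a\ge0$. In particular $Ee^{2\lambda|\delta|}\le2e$. Also $E|\delta|\le n^{-1/2}$.

Since $K\le m/4$, we have $(m)_r\ge(m/2)^r$ for $r\le K$. By (4),
$$
\|\sigma\|\le D\sum_{r=1}^K(2DK/\lambda)^r\le4D^2K/\lambda\le D .
$$
The measure $\sigma$ depends only on $W_{-F}$. For $|z|\le1$ we have $G(z)\ge0$, and
$$
f(z):=E[G(z)\mid W_{-F}]=(1+\lambda\delta z/m)^m\le e^{\lambda|\delta|}.
$$
Therefore
$$
E|h-\psi(U)|\le D^2E|\delta|+(4D^2K/\lambda)\,Ee^{\lambda|\delta|}\le CK/\lambda.\tag{9}
$$

Let $f_K$ be the Taylor polynomial of $f$ at zero of degree $K$. Because $f^{(r)}(0)=(m)_r(\lambda\delta/m)^r$, (4) gives
$$
\psi(\hat u)+\int f_K\,d\sigma=\sum_{r=0}^K\frac{\psi^{(r)}(\hat u)}{r!}\,\delta^r .
$$
By Taylor's theorem, this differs from $\psi(U)$ by at most
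$$
D^{K+2}|\delta|^{K+1}\le D\{D(K+1)/\lambda\}^{K+1}e^{\lambda|\delta|}\le D\,2^{-K}e^{\lambda|\delta|}.
$$
On $[-1,1]$ we also have $|f-f_K|\le\sum_{r>K}(\lambda|\delta|)^r/r!\le2^{-K}e^{2\lambda|\delta|}$. Combining these bounds,
$$
E\big|E[h\mid W_{-F}]-\psi(U)\big|\le C2^{-K}.\tag{10}
$$
Substituting (9) and (10) into (8) proves the bias bound.

Finally, for $|z|\le1$,
$$
E[G(z)^2\mid W_{-F}]\le(1+2\lambda|\delta|/m+\lambda^2/m^2)^m\le e^{2\lambda|\delta|+\lambda^2/m}.
$$
Minkowski's inequality and $\|\sigma\|\le D$ give $Eh^2\le Ce^{\lambda^2/m}$. ∎

### A.5 Upper bounds in Theorem 2

Since groups are independent, estimator (3) satisfies
$$
E|\hat\tau-\tau|\le\frac1n\sum_i\sum_{x\in\{t,t'\}}\Big\{\operatorname{bias}(h_{ix})+2\big(Eh_{ix}^2/M\big)^{1/2}\Big\}.\tag{11}
$$
The mean of one group's contribution to (3) is determined by the observed law. Hence the bias terms alone bound $R_\infty$.

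Fix $i$ and write $\omega=\omega_{i,M}$, which lies in $(0,1/2]$ under Assumption 4. Choose $m\le n/2$ with $\Gamma_i(m)/\lambda_M(m)\le2\omega$. This is possible because $\Gamma_i$ is nondecreasing and $\lambda_M(\lfloor n/2\rfloor)\ge\sqrt n/2$. Put $K=\lceil\log_2(1/\omega)\rceil$ and $\lambda=\lambda_M(m)/2$.

*Case 1: $M\ge\omega^{-4}$ and $\lambda\ge4DK$.* Use the tilted weight. Its bias is at most $CK\omega$ by Lemma 2. For finite $M$, (2) gives $M\ge n^2$, so $\lambda^2/m\le\frac14\log N\le\frac12\log M$. Thus $(Eh^2/M)^{1/2}\le CM^{-1/4}\le C\omega$.

*Case 2: otherwise.* Either $N<\omega^{-6}$, by (2), or $\lambda_M(m)<8DK$. In both cases $\lambda_M(m)/\sqrt m\le CK$. Use the series weight. By Lemma 1, $Eh^2\le C$, and the bias is at most $C\Gamma_i(m)/\sqrt m\le CK\omega$.

In either case, the summand for unit $i$ in (11) is at most $C\{M^{-1/2}+\omega\log(1/\omega)\}$. Concavity of $x\log(1/x)$ proves (b).

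For (c), take $\psi(u)=1-u$ for treated units and $\psi(u)=u$ for controls. Then (3) targets $E[U(1-U)\tau(L)]$, and Lemma 2 holds with $D=1$. Replace the series weight by $\psi$ evaluated at the treated share in $F_i(m)$. This weight is bounded and has conditional mean $\psi(U)$. By (8), its bias is at most $\Gamma_i(m)/\sqrt m$, without Assumption 4. If $\omega=0$, use this weight with $m=1$, where its bias is zero.

The denominator $E[U(1-U)]=E[W_1(1-W_2)]$ lies in $[v,1/4]$. Its sample analogue, projected onto that interval, has mean absolute error at most $M^{-1/2}$. Taking the ratio proves (c). ∎

### A.6 Upper bounds in Theorem 3

The bound on $R_M$ follows from (11) and Lemma 1. For $\tilde R_M$, condition on all labels. By Lemma 1, the conditional bias is at most $C(\overline\Gamma/\sqrt n+e^{-cn})$. It remains to show that each group's average in (3) has conditional standard deviation at most $C\Xi/\sqrt n$. Note that $\Xi\ge1$.

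Let $\alpha_i=\mathbf 1\{T_i=t\}/p_{it}(U)-\mathbf 1\{T_i=t'\}/p_{it'}(U)$. By Lemma 1, the group average is within $C/\sqrt n$ in $L^2$ of $n^{-1}\sum_i\alpha_iY_i$. The errors $\varepsilon_i$ contribute at most $C/\sqrt n$ to the standard deviation of the latter.

Let $y_i^{(s)}$ be $y_i$ with the treatments outside $\mathcal N(i,s)$ set to zero. Put $y_{i1}=y_i^{(1)}$ and $y_{is}=y_i^{(s)}-y_i^{(s-1)}$ for $s\ge2$. Then $y_{is}$ depends only on treatments in $\mathcal N(i,s)$, and
$$
y_i=\sum_{s=1}^{\operatorname{diam}\mathbf A}y_{is},\qquad|y_{is}|\le\gamma(s-1).\tag{12}
$$

We now use the variance drop argument (see Madiman and Barron, 2007). Expand $\alpha_iy_{is}$ in the orthonormal basis of products of standardized treatments. A product involving $W_j$ can appear only when $i\in\mathcal N(j,s)$, and so for at most $b_s$ values of $i$. By Cauchy–Schwarz,
$$
\operatorname{Var}\Big(\sum_i\alpha_iy_{is}\Big)\le b_s\sum_i\operatorname{Var}(\alpha_iy_{is})\le Cn\,b_s\,\gamma(s-1)^2 .
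$$
Summing standard deviations over $s$ and dividing by $n$ gives $C\Xi/\sqrt n$. ∎

### A.7 Proof of Proposition 1

Given $S$, the vector $W$ is uniform among assignments with that sum. Comparing sampling with and without replacement gives $|P(T_i=t\mid S)-p_{it}(\overline W)|\le k^2/n$.

Let $h_{it}=1/P(T_i=t\mid S)$ on $\mathbb B$, and zero elsewhere. With these weights, (3) has mean $P(\mathbb B)\tau^S$, which is within $C/n$ of $\tau^S$. For $n\ge C$,
$$
|h_{it}-\psi(U)-\psi'(U)(\overline W-U)|\le C\{1/n+(\overline W-U)^2\}.
$$
On $\mathbb B$ this follows from Taylor's theorem. Off $\mathbb B$ it holds because $|\overline W-U|\ge\eta/2$. The right side has mean at most $C/n$.

For the linear term, (12) and conditional independence give
$$
\big|E[Y_i\mathbf 1\{T_i=t\}(\overline W-U)\mid L]\big|
\le\sum_s\frac{\gamma(s-1)}n\,E\Big[\Big|\sum_{j\in\mathcal N(i,s)}(W_j-U)\Big|\ \Big|\ L\Big]\le\frac\Xi n .
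$$
This proves the upper bound.

The lower bound $c\,\omega_\infty$ follows from Theorem 1, since $\tau^S$ is determined by the observed law. For the last claim, connectedness and $n>k$ provide a unit $j(i)\in\mathcal N(i,2)\setminus J_i$. Take $U=1/2$ and $y_i=\gamma(1)(w_{j(i)}-1/2)$. Assumption 2 holds and $\tau(L)=0$. By exchangeability,
$$
E[W_{j(i)}\mid T_i,S]=\frac{S-E[\sum_{l\in J_i}W_l\mid T_i,S]}{n-|J_i|}.
$$
By Assumption 3, this is smaller by at least $1/n$ under $t$ than under $t'$. Hence $\chi(S)\le-\gamma(1)/n$ on $\mathbb B$. ∎
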